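# The optimal trade-off between variables and constraints for the edge-weighted clique problem with fixed clique size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many variables a formulation of the edge-weighted $b$-clique problem on $p$ nodes needs when its number of constraints is prescribed. The clique size $b\ge3$ is fixed, and the constraints may not depend on the weights. For $p^{b+1}\le m\le e^{p^2}$, the least number of variables in an exact linear formulation with at most $m$ inequalities is $p^b/(\log m)^{(b-2)/2+o(1)}$. The same formula holds for semidefinite formulations of order at most $m$. In particular, a formulation of size $\exp(p^{o(1)})$ needs $p^{b-o(1)}$ variables, as complete enumeration does. This last bound remains true when a small relative error, depending only on $b$, is allowed.

*Keywords:* Integer programming; Extended formulation; Semidefinite programming; Cutting planes; Edge-weighted clique problem

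## 1. Introduction

Let $G=(V,E)$ be a complete graph with $p$ nodes, $q$ edges and edge weights $c_e$. The *edge-weighted $b$-clique problem* asks for a heaviest clique with at most $b$ nodes. With a variable for each node and each edge, it reads

$$
\begin{aligned}
\max\ &\sum_{e\in E}c_ey_e\\
\text{s.t. }&\sum_{i\in V}x_i\le b,\\
&y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le1\quad\text{for all }ij\in E,\\
&x\in\{0,1\}^p,\quad y\in\{0,1\}^q.
\end{aligned}
$$

The node variables are not essential, and Dijkhuizen and Faigle, 1993, studied cutting planes in the edge variables alone. Park, Lee and Park, 1996, showed that adding the $p$ node variables allows a few inequalities to do the work of many. They recommended the combination of additional variables and strong cutting planes as a general method.

This paper determines the limit of that method for fixed $b\ge3$. One extreme is the natural formulation, with $q$ variables and all facets of the clique polytope. The other is complete enumeration, with one variable and one sign constraint for each clique. We allow arbitrary additional variables and arbitrary inequalities, provided they are chosen before the weights are known. We show that, for $p^{b+1}\le m\le e^{p^2}$ and $p\to\infty$, the least number of variables in an exact linear formulation with at most $m$ inequalities is

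$$\frac{p^b}{(\log m)^{(b-2)/2+o(1)}}.\tag{1}$$

The lower bound also holds for a linear matrix inequality of order $m$. So semidefinite programming does not improve (1).

It is conjectured that no algorithm solves the problem in time $O(p^{b-\delta})$ for a fixed $\delta>0$, see Abboud et al., 2014. For $b=3$, this is equivalent to the corresponding conjecture for all-pairs shortest paths, see Vassilevska Williams and Williams, 2018. Our result proves an analogue for formulations, with the exponent $b$, even when $\exp(p^{o(1)})$ constraints are supplied at no cost. It does not bound the running time of general algorithms.

Section 2 reviews earlier work and states the known results that we use. Section 3 proves the upper bound in (1). Sections 4 and 5 construct the hard inequalities, and Section 6 proves the lower bounds. Section 7 compares formulations with different numbers of variables, and Section 8 contains concluding remarks.

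We end this section with notation. Throughout, $b\ge3$ is fixed and $p\ge2b$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes positive constants that depend only on $b$. Let $\mathrm{ECP}_b$ be the convex hull of the feasible solutions above, and let $\mathrm{CP}_b$ be its projection onto the edge variables. Let $\mathcal S$ be the family of $b$-subsets of $V$. For $S\in\mathcal S$, let $y^S$ be the incidence vector of the edges inside $S$. Put $c(S)=c\cdot y^S$ and $\mathrm{opt}(c)=\max_{S\in\mathcal S}c(S)$.

A *formulation with $t$ variables and size $m$* is a representation

$$Q=\{\pi(z):z\in\mathbb R^t,\ L(z)\succeq0\}$$

of a set $Q\subseteq\mathbb R^E$ that contains $y^S$ for all $S\in\mathcal S$. Here $\pi$ and $L$ are affine, and $L(z)$ is a real symmetric matrix of order $m$. The formulation is *linear* if $L$ is diagonal. Equations are not counted, since they can be used to eliminate variables. The formulation has *ratio* $1+\varepsilon$ if

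$$c\cdot y\le(1+\varepsilon)\,\mathrm{opt}(c)\quad\text{for all }y\in Q\text{ and all }c\ge0.$$

It is *exact* if it has ratio 1. Every extended formulation of $\mathrm{CP}_b$ or $\mathrm{ECP}_b$ gives an exact formulation.

## 2. Previous study on the size of formulations

Most known lower bounds concern $m$ alone and start from the factorization theorem of Yannakakis, 1991. For linear formulations, see Fiorini et al., 2015, and, for a parameterized setting, Gajarský et al., 2018. For semidefinite formulations, see Lee et al., 2015, Kothari and Lin, 2026, and Pelleriti and Pokutta, 2026. For our problem, a bound that ignores $t$ cannot exceed the size $O(p^b)$ of complete enumeration.

The closest earlier results that involve the number of variables are the following.

**Theorem 2.1.**

1. (Park, Lee and Park, 1996) *There is a relaxation of $\mathrm{ECP}_b$ with $p+q$ variables and $O(p^3)$ inequalities whose projection satisfies all the triangle, Z- and W-inequalities of Dijkhuizen and Faigle. The projection has an explicit description by $O(p^6)$ inequalities.*
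2. (Conforti et al., 2020) *If a full-dimensional polytope has a linear extension with $k$ additional variables and $m$ inequalities, then it has at most $(m+1)^{k+1}$ facets.*

Conforti et al. used the second statement to show that a polynomial-size formulation of the convex hull of two polytopes can require linearly many additional variables. The polytope $\mathrm{CP}_b$ has at most $\exp(Cp^2\log p)$ facets. Hence counting facets cannot prove that more than $O(p^2\log p)$ variables are needed, whatever the fixed value of $b$.

Our proofs use three published results. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

**Theorem 2.2.**

1. (Balas, 1998) *For finitely many nonempty polytopes $P_i=\{z:A_iz\le a_i\}$, the convex hull of their union is*
$$\Big\{\sum_i z^i:A_iz^i\le\lambda_ia_i,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
2. (Powers and Størmer, 1970) *If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$.*
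3. (Tropp, 2012, Theorem 1.3) *Let $Y_1,\dots,Y_d$ be independent random symmetric matrices of order $n$, with mean zero and operator norm at most 2. Then, for $x\ge0$,*
$$\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big)\le n\,e^{-x^2/(32d)}.$$

We also need the factorization of Yannakakis, 1991, and Gouveia et al., 2013, in a form that records the number of variables.

**Proposition 2.3.** *Let $Q$ be a formulation with $t$ variables and size $m$. There are positive semidefinite matrices $H(S)$, $S\in\mathcal S$, of a common order at most $m+1$, with the following properties.*

1. *All entries $S\mapsto H(S)_{ij}$ lie in a space $\mathcal V\subseteq\mathbb R^{\mathcal S}$ of dimension at most $t+1$.*
2. *If $c\cdot y\le\kappa$ is valid for $Q$, then there is $F\succeq0$ with $\kappa-c(S)=\operatorname{tr}(FH(S))$ for all $S\in\mathcal S$.*

**Proof.** Restrict $z$ to the affine hull of $K=\{z:L(z)\succeq0\}$, and take $z_0$ in the relative interior of $K$. If $L(z_0)v=0$, then the affine function $v^TL(z)v$ is nonnegative on $K$ and zero at $z_0$. Hence $L(z)v=0$ on $K$, and so on its affine hull. Delete this common kernel and append a diagonal entry equal to 1. Now $L(z_0)\succ0$.

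By semidefinite duality, there are $F\succeq0$ and $\kappa'\ge0$ with $\kappa-c\cdot\pi(z)=\operatorname{tr}(FL(z))+\kappa'$ for all $z$. The appended entry allows us to absorb $\kappa'$ into $F$. Choose $z^S\in K$ with $\pi(z^S)=y^S$, and put $H(S)=L(z^S)$. Let $\mathcal V$ consist of the affine functions of $z^S$. □

## 3. Formulations obtained by grouping nodes

The upper bound comes from describing small subproblems completely. A similar division into small blocks underlies the shortest path algorithm of Fredman, 1976.

**Theorem 3.1.** *Let $p$ be sufficiently large in terms of $b$, and let $p^{b+1}\le m\le e^{p^2}$. Then $\mathrm{ECP}_b$ has a linear extended formulation with at most $m$ inequalities and at most*

$$Cp^b\Big(\frac{\log\log m}{\log m}\Big)^{(b-2)/2}$$

*variables.*

**Proof.** Put $k=\lfloor\delta\sqrt{\log m/\log\log m}\rfloor$, where $\delta>0$ is a small constant depending on $b$. For large $p$ we have $2\le k\le p/b$. Divide $V$ into $\lceil p/k\rceil$ groups of at most $k$ nodes. For each union $U$ of $b$ groups, let $P_U$ be the face of $\mathrm{ECP}_b$ spanned by the cliques inside $U$. There are at most $(2p/k)^b\le p^b$ such faces, and their convex hull is $\mathrm{ECP}_b$.

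The polytope $P_U$ is full-dimensional in at most $b^2k^2$ coordinates and has at most $(bk+1)^b$ extreme points. Each facet is determined by at most $b^2k^2$ of these points. For small $\delta$ and large $p$, the number of facets is therefore at most

$$\exp(Ck^2\log k)\le m^{1/(b+1)}-1.$$

Apply Theorem 2.2(1), keeping for each $P_U$ only its own coordinates. The result has at most $p^bm^{1/(b+1)}\le m$ inequalities and at most $Cp^b/k^{b-2}$ variables. □

## 4. A family of valid inequalities

The lower bound has three parts. First, we construct inequalities on a graph of constant size whose certificates cannot have two properties at once. Next, we embed about $\log m$ copies of this graph in $G$, and show that a small number of variables forces the first property on most copies. Finally, we show that size $m$ forces the second property on most copies.

A *transversal* of a $b$-partite graph is a clique $v=(v_1,\dots,v_b)$ with one vertex in each part. A *box* $B$ consists of two distinct vertices $v_j^0,v_j^1$ in each part $j$, such that all its *corners*

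$$v^\omega=(v_1^{\omega_1},\dots,v_b^{\omega_b}),\qquad\omega\in\{0,1\}^b,$$

are transversals. The *box sum* of a function $f$ on transversals is

$$\partial_Bf=\sum_\omega(-1)^{\omega_1+\dots+\omega_b}f(v^\omega).$$

We use the polynomial

$$g(a)=(a-1)(a-2)/2,$$

which is nonnegative on the integers and has $g(0)=1$. Inequalities obtained from such products are due to Padberg, 1989, and Boros and Hammer, 1993. Their resistance to sums of squares of low degree goes back to Grigoriev, 2001, and was used by Lee et al., 2015.

Define a $b$-partite graph $D_N$ as follows. Part $j$ contains a *hub* and a *spoke*. For each $J\subseteq[b]$ with $|J|\ge3$, it also contains $N$ vertices called *$J$-leaves*. For any $J\subseteq[b]$, let $\beta(J)$ be the tuple with spokes in the parts in $J$ and hubs in the other parts. Put $o=\beta(\emptyset)$. For $|J|\ge3$, let $X^J$ consist of the vertices of $\beta(J)$ and all $J$-leaves. Two vertices in different parts are adjacent if neither is a leaf, or if both belong to the same $X^J$.

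A transversal without leaves is some $\beta(J)$. A transversal that contains a $J$-leaf lies in $X^J$.

A *labeling* $\tau$ assigns an integer to each leaf, and zero to the other vertices. Put

$$
\Gamma_\tau(v)=
\begin{cases}
g(|J|)&\text{if }v=\beta(J),\\
g(|J|)\,g\big(\sum_j\tau(v_j)\big)&\text{if }v\text{ contains a }J\text{-leaf}.
\end{cases}
$$

Then $\Gamma_\tau\ge0$ and $\Gamma_\tau(o)=1$.

**Proposition 4.1.** *There are integer edge weights $w_\tau$ on $D_N$ under which every transversal $v$ has total weight $\Gamma_\tau(v)$. The weights of the edges incident with hubs do not depend on $\tau$.*

**Proof.** We use the identity

$$g\Big(\sum_ja_j\Big)=1+\sum_j(g(a_j)-1)+\sum_{i<j}a_ia_j.\tag{2}$$

Put $\theta(u)=1$ if $u$ is a spoke, or a $J$-leaf in a part belonging to $J$. Put $\theta(u)=0$ otherwise. In both cases of the definition of $\Gamma_\tau$, we have $|J|=\sum_j\theta(v_j)$. By (2), $g(|J|)$ is a sum of a constant, vertex terms and edge terms, all independent of $\tau$.

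Again by (2), $\Gamma_\tau(v)-g(|J|)$ is the sum of the terms $g(|J|)(g(\tau(u))-1)$ for the $J$-leaves $u$ of $v$, and the terms $g(|J|)\tau(u)\tau(u')$ for pairs of these leaves.

Place the constant on all edges between parts 1 and 2. Place each vertex term on all edges from that vertex to one other part. For a $J$-leaf, choose this other part in $J$. The leaf has no hub neighbor there. □

For a function on $\mathbb Z^I$, let $\Delta_j$ be the forward difference in coordinate $j$, and put $\Delta_A=\prod_{j\in A}\Delta_j$. The operator $\Delta_\emptyset$ is the identity.

**Lemma 4.2.** *Let $I$ be a finite set, possibly empty. Let $\phi$ map $\mathbb Z^I$ into a real Hilbert space, with $\|\phi(a)\|^2\le Kg(\sum_ja_j)$ for some constant $K$. Suppose that*

$$\langle\Delta_A\phi(a),\Delta_{I\setminus A}\phi(a')\rangle=0\quad\text{for all }A\subseteq I\text{ and }a,a'\in\mathbb Z^I.\tag{3}$$

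*Then $\phi=0$.*

**Proof.** Suppose not. Choose a maximal $A$ for which $\Delta_A\phi$ is not identically zero, and choose $a^0$ with $\zeta=\Delta_A\phi(a^0)\ne0$. Put $\psi(a)=\langle\zeta,\phi(a)\rangle$ and $A'=I\setminus A$. Then

$$\Delta_{A'}\psi=0,\qquad\Delta_A\psi(a^0)=\|\zeta\|^2>0,\qquad\psi(a)^2\le K\|\zeta\|^2g\Big(\sum_ja_j\Big).\tag{4}$$

In particular, $A'\ne\emptyset$. By maximality, $\Delta_A\psi$ does not depend on the coordinates in $A'$.

Let $\Lambda$ be the lattice of integer vectors that are supported on $A'$ and have sum zero. Every translate of $\psi$ by a vector of $\Lambda$ satisfies (4). Average these translates over growing cubes in a basis of $\Lambda$, and take a pointwise convergent subsequence. The limit $\bar\psi$ satisfies (4). It is invariant under $\Lambda$, because $\psi$ is bounded on each coset of $\Lambda$.

Fix the coordinates in $A$. Then $\bar\psi$ is a function of the single integer $\sum_{j\in A'}a_j$. Its difference of order $|A'|$ vanishes, so it is a polynomial. By (4), this polynomial grows at most linearly and has two distinct zeros. Hence $\bar\psi=0$, contrary to $\Delta_A\bar\psi(a^0)>0$. □

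Conditions (b) and (c) below are the two properties mentioned at the beginning of this section.

**Theorem 4.3.** *There are an integer $N$, a nonempty finite set $T$ of labelings of $D_N$, and a number $0<\eta<1$, all depending only on $b$, with the following property. No family of vectors $\Phi(\tau,v)$ in a real Hilbert space satisfies, for all $\tau,\tau'\in T$, all transversals $v$ and all boxes $B$,*

$$
\begin{aligned}
&\text{(a)}\quad\big|\,\|\Phi(\tau,v)\|^2-\Gamma_\tau(v)\big|\le\eta,\\
&\text{(b)}\quad\big|\partial_B\langle\Phi(\tau,\cdot),\Phi(\tau',\cdot)\rangle\big|\le\eta,\\
&\text{(c)}\quad\|\Phi(\tau,o)-\Phi(\tau',o)\|^2\le\eta.
\end{aligned}
$$

**Proof.** Suppose that such vectors always exist. Fix $N\ge2$. Let $T$ increase to the countable set of all labelings, and let $\eta\to0$. Each inner product is bounded by (a), so a diagonal subsequence of the Gram matrices converges to a positive semidefinite kernel. We obtain vectors $\Phi_N(\tau,v)$, for all labelings of $D_N$, that satisfy (a)–(c) with $\eta=0$.

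Fix a distribution with support $\mathbb Z$ and finite variance. Let $\tau,\tau'$ be independent random labelings whose values at the leaves are independent and have this distribution. Then $\mathbb E\|\Phi_N(\tau,v)\|^2$ is bounded independently of $N$ and $v$.

Apply (b) to the box formed by the hubs and spokes, and take expectations. This gives

$$\sum_{J\subseteq[b]}(-1)^{|J|}\,\big\|\mathbb E\,\Phi_N(\tau,\beta(J))\big\|^2=0.\tag{5}$$

The term for $J=\emptyset$ equals 1, by (a) and (c). The terms with $|J|\in\{1,2\}$ vanish, by (a). We show that all other terms tend to zero along a subsequence of $N$, which contradicts (5).

*Step 1: limit kernels.* Fix $J$ with $|J|\ge3$. For $I\subseteq[b]$, obtain a random transversal $v$ from $\beta(J)$ by replacing its vertex in each part $j\in I$ with an independent uniformly random $J$-leaf of that part. For $a,a'\in\mathbb Z^I$, put

$$
\begin{aligned}
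\Psi(v,a)&=\mathbb E[\Phi_N(\tau,v)\mid\tau(v_j)=a_j\text{ for }j\in I],\\
k_I^N(a,a')&=\mathbb E_v\langle\Psi(v,a),\Psi(v,a')\rangle.
\end{aligned}
$$

This kernel is positive semidefinite. By Jensen's inequality,

$$k_I^N(a,a)\le g(|J|)\,g\Big(\sum_ja_j\Big).\tag{6}$$

Pass to a subsequence of $N$ along which $k_I^N$ converges pointwise to a kernel $k_I$, for all $I$ and all choices of $J$. Since $k_\emptyset^N=\|\mathbb E\,\Phi_N(\tau,\beta(J))\|^2$, it remains to prove that $k_\emptyset=0$.

*Step 2: box sums of the limit.* Let $\Omega=\mathbb Z^2\cup\{*\}$. For $\alpha\in\Omega^b$, put $k(\alpha)=k_I(a,a')$, where $I=\{j:\alpha_j\ne*\}$ and $\alpha_j=(a_j,a'_j)$ for $j\in I$. We claim that, whenever $\alpha_j^0,\alpha_j^1$ are distinct elements of $\Omega$ for each $j$,

$$\sum_{\omega\in\{0,1\}^b}(-1)^{\omega_1+\dots+\omega_b}\,k(\alpha_1^{\omega_1},\dots,\alpha_b^{\omega_b})=0.\tag{7}$$

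In each part $j$, choose two distinct $J$-leaves $v_j^0,v_j^1$ uniformly at random. If $\alpha_j^i=*$, replace $v_j^i$ with $\beta(J)_j$. This gives a box. Let $Y$ be its set of leaves. Condition the labelings on

$$(\tau(v_j^i),\tau'(v_j^i))=\alpha_j^i\quad\text{for all }v_j^i\in Y.$$

The labelings remain independent. By (b), the function

$$v\mapsto\big\langle\mathbb E[\Phi_N(\tau,v)\mid\tau|_Y],\ \mathbb E[\Phi_N(\tau',v)\mid\tau'|_Y]\big\rangle,$$

evaluated at these prescribed labels, has box sum zero. Each corner has the distribution used in Step 1, and the conditional expectations are bounded independently of $N$. So (7) follows if, at each corner $v$, conditioning on $Y$ can be replaced by conditioning on $Y\cap v$, with an error that tends to zero in mean square.

Fix the corner $v$, and use the orthogonal decomposition of a function of independent variables, see Efron and Stein, 1981. It has the form $\Phi_N(\cdot,v)=\sum_X\Phi_X$, where $X$ runs over sets of leaves. Conditioning on the labels in a set retains exactly the terms with $X$ inside that set. The error is therefore

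$$\sum_{X\subseteq Y,\ X\not\subseteq v}\Phi_X.$$

Given $v$, a fixed leaf outside $v$ lies in $Y$ with probability at most $1/(N-1)$. Thus the squared norm of the error, averaged over $Y$ and $\tau$, is at most $\mathbb E\|\Phi_N(\tau,v)\|^2/(N-1)$. The prescribed labels have a positive probability that does not depend on $N$. Hence the mean squared error at these labels is also $O(1/N)$. The same holds for $\tau'$, and (7) follows.

*Step 3: the kernels vanish.* We prove $k_I=0$ by downward induction on $I$. Assume this for all proper supersets of $I$, and write $k_I(a,a')=\langle\phi(a),\phi(a')\rangle$. Given $A\subseteq I$ and $a,a'\in\mathbb Z^I$, apply (7) with

$$
(\alpha_j^0,\alpha_j^1)=
\begin{cases}
\big((a_j,a'_j),(a_j+1,a'_j)\big)&j\in A,\\
\big((a_j,a'_j),(a_j,a'_j+1)\big)&j\in I\setminus A,\\
\big(*,(0,0)\big)&j\notin I.
\end{cases}
$$

The terms with $\omega_j=1$ for some $j\notin I$ vanish by the induction hypothesis. The remaining terms give (3). By (6) and Lemma 4.2, $\phi=0$. The last case of the induction is $k_\emptyset=0$. □

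From now on, $N$, $T$ and $\eta$ are fixed as in Theorem 4.3, and $D=D_N$.

## 5. Embedding the inequalities in the complete graph

### 5.1. Packing the copies

We need many copies of $D$ on few vertices, without unintended cliques. We use the construction of Behrend, 1946, and Ruzsa and Szemerédi, 1978.

**Lemma 5.1.** *For every integer $d\ge3$, there are an integer $h\le\sqrt d\,e^{C\sqrt{\log d}}$ and a set $R\subseteq[h]^b$ of $d$ tuples with the following properties.*

1. *Distinct tuples agree in at most one coordinate. In particular, $d\le h^2$.*
2. *If $i,j,k$ are distinct and $r,r',r''\in R$ satisfy $r_j=r'_j$, $r'_k=r''_k$ and $r''_i=r_i$, then $r=r'=r''$.*

**Proof.** Put $n=\lceil\sqrt{\log d}\rceil+1$ and $K=\lceil(nd)^{1/(2n-2)}\rceil$. At least $K^{n-2}/n$ vectors $\lambda\in[K]^n$ have the same Euclidean norm. For these $\lambda$ and all $a\in[K]^n$, form the tuples $(a+j\lambda)_{j\in[b]}$. There are at least $K^{2n-2}/n\ge d$ of them, and we keep $d$. Their coordinates lie in a set of size $h=((b+1)K)^n$, which satisfies the stated bound.

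Two coordinates determine $a$ and $\lambda$, and this proves part 1. In part 2, adding the three equations gives

$$(j-i)\lambda+(k-j)\lambda'+(i-k)\lambda''=0.$$

So one of three vectors of equal norm is a proper convex combination of the other two. Hence the vectors coincide, and so do the tuples. □

Given $R$, define a $b$-partite graph $D^*$. Its *core* consists of the $b$ hubs and the vertices $(u,\alpha)$, where $u$ is a non-hub vertex of $D$ and $\alpha\in[h]$. The vertex $(u,\alpha)$ lies in the same part as $u$. For $r\in R$, let $\iota_r$ fix the hubs and send each other vertex $u$ in part $j$ to $(u,r_j)$. The core edges are the edges of the copies $\iota_r(D)$.

By Lemma 5.1(1), a core edge with no hub end belongs to exactly one copy. Every transversal of the core also lies in some copy. This is clear if it has at most one non-hub vertex. Otherwise, take the copy containing the edge between two of its non-hub vertices, and apply Lemma 5.1(2) to each further non-hub vertex.

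We add *auxiliary vertices* $(j,i,\alpha)$ for $j,i\in[b]$ and $\alpha\in[h]$. The vertex $(j,i,\alpha)$ lies in part $j$. Auxiliary vertices in different parts are adjacent. If $i\ne j$, then $(j,i,\alpha)$ is also adjacent to all core vertices in part $i$. There are no other edges.

Let $Z$ be the set of transversals that contain an auxiliary vertex. Each of them contains at most one core vertex.

A *placement of width $s$* assigns pairwise disjoint sets $V(u)\subseteq V$ to the vertices of $D^*$. A core vertex receives $s$ nodes, and an auxiliary vertex receives $2s$ nodes. A placement uses at most $C_1hs$ nodes, where $C_1$ depends only on $b$. The *cell* of a transversal $v$ is the family of sets $S\in\mathcal S$ with one node in each $V(v_j)$.

**Proposition 5.2.** *There is $\kappa>0$, depending only on $b$, with the following property. For every placement and every $\sigma=(\sigma_r)\in T^R$, there are weights $c_\sigma\ge0$ with $\mathrm{opt}(c_\sigma)=\kappa$ and*

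$$
\kappa-c_\sigma(S)=
\begin{cases}
\Gamma_{\sigma_r}(v)&\text{if }S\text{ lies in the cell of }\iota_r(v),\\
0&\text{if }S\text{ lies in the cell of a member of }Z.
\end{cases}\tag{8}
$$

**Proof.** Give the copy $\iota_r(D)$ the weights $w_{\sigma_r}$. These weights agree on shared edges, by Proposition 4.1. Give weight zero to edges with an auxiliary end. Call the resulting weights $w$.

Let $W\ge1$ be an integer bounding the absolute values of all weights $w_\tau$, $\tau\in T$. For each edge $uu'$ of $D^*$, give all edges of $G$ between $V(u)$ and $V(u')$ the weight $b^2W-w(uu')$. Give all other edges of $G$ weight zero. Put $\kappa=\binom b2b^2W$.

Then (8) holds, and it covers all cells. A set $S$ in no cell contains an edge of weight zero, so

$$c_\sigma(S)\le\Big(\binom b2-1\Big)(b^2W+W)\le\kappa.\qquad\square$$

### 5.2. Random placements

For a function $f$ on $\mathcal S$, let $\bar f(v)$ be its mean over the cell of $v$. For a box $B$ of the core, let $[B]$ be the union of the cells of its corners. For a space $\mathcal W\subseteq\mathbb R^{\mathcal S}$, put

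$$e(B,\mathcal W)=\sup\{|\partial_B\bar f|:f\in\mathcal W,\ |f|\le1\text{ on }[B]\}.$$

The next proposition shows that a space of small dimension has small box sums. Its second part gains a factor $d$ from the auxiliary vertices, and this gain gives the sharp exponent in (1).

**Proposition 5.3.** *Fix a space $\mathcal V\subseteq\mathbb R^{\mathcal S}$ and a box $B$ of the core. Choose a placement of width $s\ge1$ uniformly at random. Let $\mathcal V_Z$ consist of the functions in $\mathcal V$ that vanish on the cells of all members of $Z$. Then*

1. $\mathbb E\,e(B,\mathcal V)^2\le4^bs^{-b}\dim\mathcal V$,
2. $\mathbb E\,e(B,\mathcal V_Z)^2\le4^bd^{-1}s^{-b}\dim\mathcal V$.

**Proof.** Put $U_j=V(v_j^0)\cup V(v_j^1)$, and identify $[B]$ with $U_1\times\dots\times U_b$. Let $\mathcal W$ be $\mathcal V$ or $\mathcal V_Z$. Condition on the sets $U_j$ and on $V(u)$ for all vertices $u$ outside $B$. Core vertices in the same part have the same auxiliary neighbors. So the union of the cells of $Z$ is now determined, and hence so is $\mathcal W$.

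Let $\xi_j$ equal $1$ on $V(v_j^0)$ and $-1$ on $V(v_j^1)$. The vectors $\xi_j$ are independent uniformly random balanced sign vectors. The covariance matrix of each has diagonal entries 1 and off-diagonal entries $-1/(2s-1)$, so its eigenvalues are at most 2. Thus the covariance matrix of $\xi=\xi_1\otimes\dots\otimes\xi_b$ has eigenvalues at most $2^b$.

Let $\Pi$ be the orthogonal projection onto the space $\mathcal W|_{[B]}$ of restrictions to $[B]$. If $f\in\mathcal W$ and $|f|\le1$ on $[B]$, then

$$|\partial_B\bar f|=s^{-b}\,|\langle f|_{[B]},\Pi\xi\rangle|\le s^{-b}(2s)^{b/2}\|\Pi\xi\|.$$

Therefore

$$\mathbb E\,e(B,\mathcal W)^2\le4^bs^{-b}\,\mathbb E\dim(\mathcal W|_{[B]}).\tag{9}$$

This proves part 1.

For part 2, let $\operatorname{rk}(\mathcal A\mid\mathcal A')$ be the dimension of the restriction to $\mathcal A$ of the space $\{f\in\mathcal V:f=0\text{ on }\mathcal A'\}$. It does not increase when $\mathcal A'$ grows.

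Choose pairwise disjoint sets $U_{j,\alpha}\subseteq V$ of size $2s$, for $j\in[b]$ and $\alpha\in[h]$, uniformly at random. For $r\in R$, let $\mathcal A_r$ be the family of sets with one node in each $U_{j,r_j}$. Order $R$, and require the functions of $\mathcal V$ to vanish on the families $\mathcal A_r$ one after another. The decrease in dimension at step $r$ is $\operatorname{rk}(\mathcal A_r\mid\bigcup_{r'<r}\mathcal A_{r'})$. These decreases sum to at most $\dim\mathcal V$. Hence some fixed $r\in R$ satisfies

$$\mathbb E\operatorname{rk}\Big(\mathcal A_r\ \Big|\ \bigcup_{r'\ne r}\mathcal A_{r'}\Big)\le\frac{\dim\mathcal V}{d}.\tag{10}$$

We realize these random sets inside the random placement. Put $U_{j,r_j}=U_j$, so that $\mathcal A_r=[B]$. Now let $\alpha\ne r_j$. There is at most one index $i$ for which some $r'\in R$ has $r'_j=\alpha$ and $r'_i=r_i$. Indeed, two such indices would force $r'=r$ by Lemma 5.1(2). Take this index $i$ if it exists, and take $i=j$ otherwise. Put $U_{j,\alpha}=V((j,i,\alpha))$. These sets have the required uniform distribution.

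Consider $r'\ne r$. If $r'$ agrees with $r$ nowhere, then $\mathcal A_{r'}$ is the cell of a transversal of auxiliary vertices. Otherwise they agree in exactly one coordinate $i$. The auxiliary vertices used in the other parts are then $(j,i,r'_j)$, and they are adjacent to both $v_i^0$ and $v_i^1$. In both cases, $\mathcal A_{r'}$ is contained in the cells of $Z$.

Thus (10) gives $\mathbb E\dim(\mathcal V_Z|_{[B]})\le(\dim\mathcal V)/d$. Part 2 follows from (9). □

## 6. Lower bounds on the number of variables

**Theorem 6.1.** *For every $b\ge3$, there are $C,\varepsilon_b>0$ such that the following holds for $p\ge2b$ and $m\ge3$. Let $Q$ be a linear or semidefinite formulation with $t$ variables and size $m$.*

1. *If $Q$ is exact, then*
$$t\ge\frac{p^b}{(\log m)^{(b-2)/2}}\,e^{-C\sqrt{\log\log m}}.$$
2. *If $Q$ has ratio $1+\varepsilon_b$, then*
$$t\ge\frac{p^b}{(\log m)^{b/2}}\,e^{-C\sqrt{\log\log m}}.$$

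**Proof.** Put $\varepsilon_b=\eta/\kappa$ and

$$d=\big\lceil(66|T|/\eta)^2\log(m+1)\big\rceil.$$

Take $h$ and $R$ from Lemma 5.1, and put $s=\lfloor p/(C_1h)\rfloor$. In part 1, put $\varepsilon=0$ and $d'=d$. In part 2, put $\varepsilon=\varepsilon_b$ and $d'=1$. Since $d=\Theta(\log m)$ and $h\le\sqrt d\,e^{C\sqrt{\log d}}$, it suffices to prove

$$t\ge C^{-1}d'(p/h)^b.\tag{11}$$

The vectors $y^S$ for the sets $S$ containing $b-2$ fixed nodes are affinely independent. Hence $t+1\ge\binom{p-b+2}2$. If $s=0$, then $d'\le h^2$ gives $d'(p/h)^b\le C_1^{b-2}p^2$, and (11) follows. So assume $s\ge1$.

Let $n_0$ be the number of boxes of $D$, and let $M=1+\max\Gamma_\tau(v)$, where the maximum is over $\tau\in T$ and all transversals $v$ of $D$. We show that

$$t+1\le\frac{\eta^2}{3\cdot4^bn_0M^2}\,d's^b\tag{12}$$

is impossible. Since $s\ge p/(2C_1h)$, this proves (11).

*Step 1: choice of the placement.* Take $H$ and $\mathcal V$ from Proposition 2.3. Let $\mathcal W=\mathcal V_Z$ in part 1, and $\mathcal W=\mathcal V$ in part 2. By (12) and Proposition 5.3, there is a placement of width $s$ with

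$$\frac1d\sum_{r\in R}\ \sum_{B\text{ a box of }D}e(\iota_r(B),\mathcal W)^2\le\frac{\eta^2}{3M^2}.$$

Fix this placement. At least two thirds of the tuples $r\in R$ satisfy

$$e(\iota_r(B),\mathcal W)\le\eta/M\quad\text{for every box }B\text{ of }D.\tag{13}$$

*Step 2: certificates.* For $\sigma\in T^R$, the inequality $c_\sigma\cdot y\le(1+\varepsilon)\kappa$ is valid for $Q$. Let $F_\sigma$ be its matrix from Proposition 2.3. Choose $\sigma$ uniformly, and put

$$F_{r,\tau}=\mathbb E[F_\sigma\mid\sigma_r=\tau].$$

These matrices are positive semidefinite. By (8),

$$
\operatorname{tr}(F_{r,\tau}H(S))=
\begin{cases}
\Gamma_\tau(v)+\varepsilon\kappa&\text{on the cell of }\iota_r(v),\\
\varepsilon\kappa&\text{on the cells of }Z.
\end{cases}\tag{14}
$$

*Step 3: dependence on one labeling.* This step is a form of the bound for quantum random access codes of Nayak, 1999. Let $H_0=\bar H(o)$ be the mean of $H$ over the cell of the hubs. Put

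$$\rho_\sigma=H_0^{1/2}F_\sigma H_0^{1/2},\qquad\rho_{r,\tau}=H_0^{1/2}F_{r,\tau}H_0^{1/2},\qquad\rho=\mathbb E\rho_\sigma.$$

These matrices are positive semidefinite and have trace $1+\varepsilon\kappa\le2$. Define

$$\delta_r=\frac1{|T|}\sum_{\tau\in T}\|\rho_{r,\tau}-\rho\|_1.$$

Choose symmetric orthogonal matrices $O_{r,\tau}$ with $\operatorname{tr}(O_{r,\tau}(\rho_{r,\tau}-\rho))=\|\rho_{r,\tau}-\rho\|_1$. Put $Y_r=O_{r,\sigma_r}-\mathbb E\,O_{r,\sigma_r}$. The $Y_r$ are independent, have mean zero and have norm at most 2. Moreover, $\mathbb E\operatorname{tr}(\rho_\sigma Y_r)=\delta_r$. Integrating the tail bound in Theorem 2.2(3) gives

$$
\sum_r\delta_r\le2\,\mathbb E\,\lambda_{\max}\Big(\sum_rY_r\Big)\le2\big(\sqrt{32d\log(m+1)}+\sqrt{8\pi d}\,\big)\le22\sqrt{d\log(m+1)}.
$$

By the choice of $d$, the right-hand side is at most $d\eta/(3|T|)$. So at least two thirds of the tuples $r$ have $|T|\delta_r\le\eta$. For these tuples,

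$$\|\rho_{r,\tau}-\rho_{r,\tau'}\|_1\le\eta\quad\text{for all }\tau,\tau'\in T.\tag{15}$$

*Step 4: the contradiction.* Fix $r$ satisfying both (13) and (15). By the polar decomposition of $F_{r,\tau}^{1/2}H_0^{1/2}$, we can multiply $F_{r,\tau}^{1/2}$ on the left by an orthogonal matrix to obtain $A_\tau$ with

$$A_\tau^TA_\tau=F_{r,\tau},\qquad A_\tau H_0^{1/2}=\rho_{r,\tau}^{1/2}.$$

In the space of matrices with the Frobenius inner product, put

$$\Phi(\tau,v)=A_\tau\,\bar H(\iota_r(v))^{1/2}.$$

Condition (a) of Theorem 4.3 follows from (14), since $\varepsilon\kappa\le\eta$. Condition (c) follows from (15) and Theorem 2.2(2), since $\Phi(\tau,o)=\rho_{r,\tau}^{1/2}$.

For (b), put $f(S)=\operatorname{tr}(A_\tau H(S)A_{\tau'}^T)$. Then $f\in\mathcal V$ and

$$\bar f(\iota_r(v))=\langle\Phi(\tau,v),\Phi(\tau',v)\rangle.$$

By the Cauchy–Schwarz inequality,

$$f(S)^2\le\operatorname{tr}(F_{r,\tau}H(S))\operatorname{tr}(F_{r,\tau'}H(S)).$$

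Hence (14) gives $|f|\le M$ on the cells of the copy $\iota_r(D)$. In part 1, it also gives $f=0$ on the cells of $Z$. Thus $f\in\mathcal W$ in both parts, and (b) follows from (13). This contradicts Theorem 4.3. □

The proof uses only nonnegative integer weights bounded in terms of $b$. So the theorem also applies to formulations whose guarantee is restricted to these weights.

## 7. Comparisons of formulations

Theorems 3.1 and 6.1(1) together prove (1). The result can also be stated for a prescribed number of variables.

**Corollary 7.1.** *Fix $b\ge3$ and a real number $\gamma$ with $2\le\gamma<b$. As $p\to\infty$, the least size of an exact formulation with at most $p^\gamma$ variables is*

$$\exp\big(p^{\,2(b-\gamma)/(b-2)+o(1)}\big),$$

*both for linear and for semidefinite formulations.*

**Proof.** Theorem 6.1(1) gives $(\log m)^{(b-2)/2+o(1)}\ge p^{b-\gamma}$, which is the lower bound. For $\gamma>2$, apply Theorem 3.1 with $\log m$ of order $p^{2(b-\gamma)/(b-2)}(\log p)^2$. For $\gamma=2$, use the facets of $\mathrm{CP}_b$. This polytope has dimension $q$ and at most $(p+1)^b$ extreme points, so it has at most $\exp(Cp^2\log p)$ facets. □

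The case $\gamma=2$ includes the natural formulation and the formulation with node variables. Both require $\exp(p^{2+o(1)})$ inequalities to become exact, and no other choice of $p^2$ variables lowers the exponent 2. The advantage found by Park, Lee and Park for relaxations therefore does not change this exponent for exact descriptions.

Next, consider a cutting-plane algorithm that uses a fixed set of variables and draws its cuts from fixed classes. If its bound always reaches the optimum without branching, then the initial system together with all these cuts is an exact formulation. Classes such as the clique and cut inequalities have $\exp(O(p))$ members. With any classes of total size $\exp(p^{1+o(1)})$, Theorem 6.1 shows that $p^{b/2+1-o(1)}$ variables are necessary.

Finally, among 0/1 polytopes with compact formulations, no fixed polynomial bounds the number of variables that such a formulation needs.

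**Corollary 7.2.** *For every $k\ge1$ and $\delta>0$, there is a fixed $b$ with the following property. The $q$-dimensional 0/1 polytopes $\mathrm{CP}_b$ have linear extended formulations of size polynomial in $q$. For large $q$, however, every linear or semidefinite extended formulation of $\mathrm{CP}_b$ with at most $q^k$ variables has size at least $\exp(q^{1-\delta})$.*

**Proof.** Complete enumeration has size $O(q^{b/2})$. Choose $b>2k$ with $(b-2k)/(b-2)>1-\delta$, and apply Corollary 7.1 with $\gamma=2k$. □

## 8. Concluding remarks

For fixed $b\ge3$, we have determined the trade-off between variables and constraints in exact formulations of the edge-weighted $b$-clique problem, up to a factor $(\log m)^{o(1)}$ in the number of variables. Within this factor, it is optimal to divide the nodes into groups, describe each small subproblem by its facets and combine the descriptions by disjunction.

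Some questions remain. For formulations with ratio $1+\varepsilon_b$, our upper and lower bounds differ by a factor $(\log m)^{1+o(1)}$. Theorem 4.3 is proved by compactness, so the constants are not explicit, and we make no claim that (1) holds when $b$ grows with $p$. The bounds also do not cover branching, or constraints that depend on the weights and are drawn from no fixed class of size $m$.

## References

Abboud, A., Vassilevska Williams, V. and Weimann, O. (2014). Consequences of faster alignment of sequences. *Proceedings of ICALP 2014*, 39–51.

Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 3–44.

Behrend, F.A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 331–332.

Boros, E. and Hammer, P.L. (1993). Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. *Mathematics of Operations Research* 18, 245–253.

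Conforti, M., Di Summa, M. and Faenza, Y. (2020). Balas formulation for the union of polytopes is optimal. *Mathematical Programming* 180, 311–326.

Dijkhuizen, G. and Faigle, U. (1993). A cutting-plane approach to the edge-weighted maximal clique problem. *European Journal of Operational Research* 69, 121–130.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62, Article 17.

Fredman, M.L. (1976). New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing* 5, 83–89.

Gajarský, J., Hliněný, P. and Tiwary, H.R. (2018). Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics* 248, 56–67.

Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38, 248–264.

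Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity* 10, 139–154.

Kothari, P.K. and Lin, A.D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J.R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*, 567–576.

Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. *Proceedings of FOCS 1999*, 369–376.

Padberg, M. (1989). The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming* 45, 139–172.

Park, K., Lee, K. and Park, S. (1996). An extended formulation approach to the edge-weighted maximal clique problem. *European Journal of Operational Research* 95, 671–682.

Pelleriti, N. and Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

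Powers, R.T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* 16, 1–33.

Ruzsa, I.Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 939–945.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Vassilevska Williams, V. and Williams, R.R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM* 65, Article 27.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
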